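# AN ADDITIVE QUASI-POLYNOMIAL APPROXIMATION SCHEME FOR THRESHOLD SEQUENTIAL ASSIGNMENT WITH POLYNOMIALLY RELATED WORKER VALUES

Claude

*Autonomous unpublished manuscript*

In the target-dependent stochastic sequential assignment problem, $n$ i.i.d. tasks are assigned on arrival to $n$ workers so as to minimize the probability that the total reward does not exceed a target. The optimality equations and grid method of Baharian and Jacobson range over all $2^n$ sets of workers, and their error bound requires a bounded density. This paper shows that, for every task distribution on $[0,\infty)$, a policy within an additive $\varepsilon$ of the optimal probability can be computed in $\exp\big((\varepsilon^{-1}+\log n\Lambda)^{O(1)}\big)$ operations. Here $\Lambda$ is the ratio of the largest to the smallest positive worker value. The target is not relaxed. For fixed $\varepsilon$, the bound is quasi-polynomial whenever $\Lambda$ is polynomial in $n$. For a fixed bounded density with a finite moment of some positive order, the dependence on $\Lambda$ is removed. The exponent is large, so the result concerns complexity rather than practical computation.

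## 1. INTRODUCTION

In the sequential assignment model of Derman, Lieberman, and Ross [7], tasks with i.i.d. values $X_1,\dots,X_n$ arrive one at a time. Each must be given at once to an unused worker, and giving a task of value $x$ to worker $i$ earns $p_ix$. Let $R^\phi$ be the total reward of a policy $\phi$. Baharian and Jacobson [2] introduced the target-dependent version (TSSAP), whose value at a target $\tau$ is

$$V(\tau)=\inf_\phi P\{R^\phi\le\tau\}.$$

Their main result (Theorems 5.2–5.4 and Proposition 5.7 of [2]) assumes positive worker values and a Riemann integrable density, bounded by $M$ and supported on an interval. It gives optimality equations that yield a deterministic Markov optimal policy. It also shows that a grid of $k$ target intervals approximates the value within $(n-1)M\tau/(kp_{\min})$. The state includes the set of unused workers, so the computation is exponential in $n$ at every accuracy.

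Several other lines of work are related. The equations and the grid method go back to Wu and Lin [14] and Boda et al. [4]. Baharian and Jacobson [3] treat the long-run reward per task as $n\to\infty$. Járai [11] studies the asymptotic probability of completing a prescribed assignment on a fixed graph. For other target problems, Li and Yuan [13] and Fu, Li, and Xu [8] obtain additive approximation schemes by relaxing the target by a factor $1\pm\varepsilon$. Daskalakis et al. [6] avoid this relaxation in a non-adaptive storage problem. None of these papers gives a subexponential algorithm for the TSSAP with distinct worker values, and no such algorithm appears to be known.

The main result here, Theorem 5.3, improves the computational conclusion of [2] in two respects. First, for fixed $\varepsilon$ and polynomially bounded $\Lambda$, quasi-polynomially many states replace the $2^n$ sets of workers. Second, the task distribution is arbitrary, and may have atoms, gaps, or infinite mean. The guarantee is additive and covers an explicit policy as well as the value.

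Some ingredients are borrowed. Rounding the values of a monotone function instead of its argument is the technique of Halman et al. [10] and Li and Shi [12]. Treating a few extreme weights exactly resembles the division into head and tail in [6]. The greedy matching rule is classical (see Glover [9]). Matching worker ranks to task quantiles goes back, for expected reward, to Albright and Derman [1]. The new steps are Propositions 5.1 and 5.2. The first confines assignments to a narrow band without lowering the reward on any typical sample path. The second recovers the loss from grouping workers through a statistically negligible change of the task distribution.

Section 2 gives two examples. Section 3 describes the model and discretizes the tasks. Section 4 presents the algorithm, and Section 5 proves its accuracy. Section 6 treats bounded densities, and Section 7 concludes.

## 2. ILLUSTRATIVE EXAMPLES

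A slight relaxation of the target can destroy all information about $V$. Let every $p_i$ equal 1, let the tasks be fair 0–1 variables, and put $\tau=(1+\eta)n/2$ with $0<\eta<1$ fixed. Then $V(\tau)\to1$, whereas $V((1-\eta)\tau)\to0$. Raising the worker values to $1+2\eta$ has the same effect. Any rounding of workers must therefore be accompanied by a correction of the target.

The value can also jump, however large $n$ is. Let all $p_i$ be positive, and let a task equal 1 with probability $1/n$ and 0 otherwise. Then $V(\tau)\to1/e$ for $0\le\tau<p_1$, whereas $V(p_1)\to2/e$. For this reason the algorithm leaves the best and the worst workers unrounded.

## 3. MODEL DESCRIPTION

Let $p_1\ge\dots\ge p_n\ge0$ with $p_1>0$, and put $\Lambda=p_1/\min\{p_i:p_i>0\}$. The tasks have distribution function $F$ on $[0,\infty)$. Policies may be randomized and history-dependent. Define the nonincreasing function $Q(u)=\inf\{x\ge0:F(x)\ge1-u\}$. An *operation* is an arithmetic operation, a comparison, or an evaluation of $Q$, $F$, or a left limit of $F$.

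Fix $\tau$ and $\varepsilon\in(0,1)$. Write $G=1-V(\tau)$ and

$$L=\big\lceil K\big(\varepsilon^{-1}+\ln(n\Lambda)\big)\big\rceil, \tag{3.1}$$

where $K$ is a sufficiently large absolute constant. Inequalities valid for all large $L$ are used without comment. Constants in $O(\cdot)$ are absolute and do not depend on $K$. An event is *likely* if its probability is $1-O(1/L)$.

Let $I$ be the least positive integer with $I(I+1)\ge nL^3$. Put $J=2I$ and $\kappa=n/(I(I+1))$, so that $L^{-3}/2\le\kappa\le L^{-3}$ and $1+\ln I\le L$. Define

$$h_j=\min(j,J+1-j),\qquad \mu_j=\kappa h_j/n\qquad(1\le j\le J).$$

Then $\mu$ is a probability law. Denote its distribution function by $\Psi$.

On observing $X_t$, the decision-maker draws $U_t$ uniformly from $[1-F(X_t),1-F(X_t-)]$. This involves no randomization if $F$ is continuous. The $U_t$ are independent and uniform on $(0,1)$, and $X_t=Q(U_t)$ almost surely. The task has *type* $Z_t=j$ if $\Psi(j-1)<U_t\le\Psi(j)$. Thus **small types are good tasks**. With $x_j=Q(\Psi(j))$, a task of type $j$ has value at least $x_j$, and at most $x_{j-1}$ if $j\ge2$.

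In the *discrete problem*, only types are observed and type $j$ is worth $x_j$. Let $G_0$ be the largest probability of earning more than $\tau$ in this problem. The next two lemmas compare $G_0$ with $G$.

**Lemma 3.1:** *Let $\mu'$ be a law on the types with $|\mu'_j-\mu_j|\le2\kappa/n$ for all $j$. For $k\le n$, the laws of $k$ independent samples from $\mu$ and from $\mu'$ are within $2/L$ in total variation.*

**Proof:** The relative entropy is at most $n\sum_j(\mu'_j-\mu_j)^2/\mu_j\le8\kappa(1+\ln I)\le8/L^2$. By Pinsker's inequality [5], total variation is at most the square root of half the relative entropy. ■

**Lemma 3.2:** $G-3/L\le G_0\le G$.

**Proof:** The second inequality follows from $X_t\ge x_{Z_t}$. For the first, put $Z'_t=\max(Z_t-1,1)$, whose law satisfies the hypothesis of Lemma 3.1. A decision-maker who sees only $Z'_t$ can sample $X_t$ from its conditional law and follow any policy $\phi$. With tasks worth $x_{Z'_t}$, this earns at least $R^\phi$ unless some $Z_t=1$, which has probability at most $\kappa$. Applying the same rule to types of law $\mu$ costs at most $2/L$ more. ■

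Some estimates are needed repeatedly. Put $d_j=\min(j,J-j)$ for $0\le j\le J$. Then

$$n\min\{\Psi(j),1-\Psi(j)\}=\kappa d_j(d_j+1)/2\le\kappa d_j^2. \tag{3.2}$$

For an interval of types $T=(j,j+k]\subseteq(0,J]$, let $d_T=\max_{j\le i\le j+k}d_i$. Since $h_i=\max(d_{i-1},d_i)$ and $d$ is nonnegative and concave with slopes $\pm1$,

$$d_T\ge k/2,\qquad n\mu(T)\ge\kappa kd_T/2,\qquad \mu_i\le2\mu(T)/k\quad(i\in T). \tag{3.3}$$

By Bernstein's inequality [5], a sum $S$ of independent indicators with variance at most $v$ satisfies

$$|S-ES|\le\sqrt{2vL}+L \tag{3.4}$$

except with probability $2e^{-L}$. It will be applied to $O(nJ^2)$ sums, so by (3.1) it is likely that all these instances hold together. In particular, suppose that $k\ge4L$ and that $S=\sum_s1\{Z_s\le j_s\}$ has at most $n$ terms, with $j\le j_s\le j+k$. Then (3.2)–(3.4) give

$$|S-ES|\le d_T. \tag{3.5}$$

Finally, the *counting function* of a multiset of integers gives, for each $j$, the number of its elements that are at most $j$.

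## 4. THE APPROXIMATE ALGORITHM

In a *class problem*, the workers form classes $c$ with sizes $n_c$ and common values $q_c$. Independent items arrive, the $t$th having a type of law $\mu^{(t)}$. Some pairs of a class and a type may be forbidden. Giving type $j$ to class $c$ scores $q_cx_j$. A run *succeeds* if it uses no forbidden pair and its score exceeds a given target. Lemma 4.1 solves such problems by the rounding technique of [10,12].

**Lemma 4.1:** *In $\mathrm{poly}(n,L)\prod_c(n_c+1)$ operations one can compute a number $\hat G$ and a deterministic policy that succeeds with probability at least $\hat G$, where $\hat G$ is at least the optimal success probability minus $1/L$.*

**Proof:** Let $\nu$ list the numbers of unused workers in the classes. It determines the time $t$. Set $\Gamma(0,s)=1\{s<0\}$. Obtain $\Gamma(\nu,s)$ by rounding

$$\sum_j\mu^{(t)}_j\max_c\Gamma(\nu-\mathbf 1_c,\,s-q_cx_j)$$

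down to a multiple of $1/(nL)$. The maximum is over nonempty classes allowed for type $j$, and is zero if there are none.

Without rounding, this is the optimality equation. By induction, rounding loses at most $1/(nL)$ per stage, and choosing a maximizer at each stage succeeds with probability at least $\Gamma$.

Each $\Gamma(\nu,\cdot)$ is a nonincreasing right-continuous step function with at most $nL$ jumps. Its jumps lie among at most $Jn^2L$ translates of jumps already computed, so it is found in $\mathrm{poly}(n,L)$ operations. ■

If $n\le L^{190}$, the algorithm applies Lemma 4.1 to the discrete problem, with one class per worker. **Until Theorem 5.3, assume that $n>L^{190}$**, so that $I\ge L^{96}$. Put

$$m_1=\lceil nL^{-8}\rceil,\qquad m_2=\lceil nL^{-14}\rceil,\qquad m=m_1+m_2\le2nL^{-8},$$

$$D=2L^{88},\qquad \theta=L^{-90},\qquad \delta=L^{-91},\qquad H=L^{95}.$$

*Classes.* The *natural type* $z_i$ of worker $i$ is defined by $n\Psi(z_i-1)<i\le n\Psi(z_i)$. Worker $i$ is *inner* if $h_{z_i}>H$. Each other worker forms its own class, and by (3.2) there are at most $3L^{187}$ of these.

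The inner workers are consecutive. Start a new class among them whenever $\lfloor\log_2h_{z_i}\rfloor$ changes, or $p_i/p_1$ enters a new interval $((1-\delta)^{k+1},(1-\delta)^k]$, or $p_i$ becomes zero. This gives at most $L^{92}$ inner classes. Let $q_i$ be the largest worker value in the class of $i$. Then $q_i$ is nonincreasing and $0\le q_i-p_i\le\delta q_i$.

*Slots.* The last $m$ tasks are replaced by $m$ deterministic items, called *slots*, whose types have counting function

$$\beta(j)=\begin{cases}\max\{0,\lceil m\Psi(j)-\kappa d_j/10\rceil\},&0\le j<J-L^5,\\ m,&j\ge J-L^5.\end{cases}$$

This function is nondecreasing: the expression under the ceiling equals $\kappa j[m(j+1)/(2n)-1/10]$ for $j\le I$, and increases for $j\ge I$. By the definition and (3.2),

$$|\beta(j)-m\Psi(j)|\le\kappa d_j/10+1. \tag{4.1}$$

*The reduced problem.* This is the class problem with the above classes and values $q_i$. Its items are $n-m$ tasks of law $\mu$, followed by the slots in a fixed order. An inner class whose first worker is $f$ may not receive a type smaller than $z_f-6D$. The target is

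$$\tau'=\tau+\sum_{i\text{ inner}}(q_i-p_i)b_i,\qquad b_i=x_{z_i-25D}. \tag{4.2}$$

Let $G_1$ be its optimal success probability.

The algorithm applies Lemma 4.1 to the reduced problem and converts the result into a policy for the TSSAP. The conversion uses the following *greedy rule*. Items and receivers carry positive integer labels. Each arriving item goes to a free receiver with the smallest label that is at least its own.

**Lemma 4.2:**

*(a) Suppose that the greedy rule has placed all items so far. Let $\rho$ and $\iota$ be the counting functions of all receivers and of these items. Fix $j$, and let $v$ be the largest label at most $j$ of a free receiver, with $v=0$ if there is none. Then exactly $\rho(v)-\iota(v)$ free receivers have labels at most $j$, and $\rho(j)-\rho(v)\le\iota(j)-\iota(v)$.*

*(b) Suppose that items and receivers are equal in number, and that for every $k$ the $k$th smallest item label is at most the $k$th smallest receiver label. Then the rule places every item, in any order of arrival.*

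**Proof:** If $v>0$, a receiver with label $v$ has been free throughout. Hence an item has gone to a label at most $v$ exactly when its own label is at most $v$. This is trivially true for $v=0$. All receivers with labels in $(v,j]$ are occupied, necessarily by items in $(v,j]$. This proves (a).

For (b), suppose that an item cannot be placed, and let $v$ be the largest free label. By (a), $\rho(v)-\iota(v)$ receivers are free, and equally many items remain. The current item exceeds $v$. So fewer than $\rho(v)$ items in total are at most $v$, contrary to the hypothesis. ■

A block of $k\le m$ types with counting function $S$ is *regular* if it contains no type $j$ with $h_j\le L^5$, and $|S(j)-k\Psi(j)|\le\kappa d_j/10$ for $0\le j\le J$.

**Lemma 4.3:** *A block of $k\le m$ independent types of law $\mu$ is likely to be regular.*

**Proof:** The first condition fails with probability at most $2(m/n)\kappa L^{10}\le4/L$. When it holds and $d_j\le L^5$, the deviation is at most $(m/n)\kappa d_j^2\le\kappa d_j/10$. For $d_j>L^5$, apply (3.4) with $v=2L^{-8}\kappa d_j^2$. The resulting bound is at most $(3L^{-2}+2L^{-1})\kappa d_j$. ■

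Lemma 4.4 describes the conversion.

**Lemma 4.4:** *A deterministic policy that succeeds with probability $s$ in the reduced problem yields a policy $\phi$ for the TSSAP with $P\{R^\phi>\tau\}\ge s-O(1/L)$.*

**Proof:** Run the given policy on the types of the first $n-m$ tasks, and then on the slots. When it sends an item of type $y$ to an inner class, choose the free worker of largest index in that class with $z_i-25D\le y$. The $m$ workers chosen for slots are labelled by the slot types, and receive the last $m$ tasks by the greedy rule. If any step is impossible, continue arbitrarily.

Let $\bar N$ be the counting function of the $n$ items of the reduced problem. By (3.3), (3.5), and (4.1), it is likely that

$$n\Psi(j-D)\le\bar N(j)\le n\Psi(j+D)\qquad(0\le j\le J).$$

Indeed, each inequality is trivial unless the corresponding interval $T$ of length $D$ lies in $(0,J]$. In that case $|\bar N(j)-n\Psi(j)|\le2d_T\le n\mu(T)$. Assume this event, assume that the last $m$ tasks form a regular block, and assume that the reduced run succeeds.

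Consider an inner class with first worker $f$. Let $y$ be the $k$th smallest type that it receives, and put $i=f+k-1$. The class receives no type below $z_f-6D$, so

$$n\Psi(y+D)\ge k+\bar N(z_f-7D)>n\Psi(z_i-1)-n\mu\big((z_f-8D,z_f]\big)\ge n\Psi(z_i-1-24D).$$

The last step holds because $h_{z_f}\le2h_{z_i}$ and $h_{z_i}>H$. Each type in $(z_f-8D,z_f]$ therefore has at most three times the mass of each type in $(z_i-1-24D,z_i-1]$.

Thus $y\ge z_i-25D$. Lemma 4.2(b), with the order of labels reversed, shows that every inner worker $i$ gets an item of type $Y_i\ge z_i-25D$. Hence $x_{Y_i}\le b_i$, and

$$\sum_ip_ix_{Y_i}\ge\sum_iq_ix_{Y_i}-\sum_{i\text{ inner}}(q_i-p_i)b_i>\tau.$$

By regularity and integrality, the counting function of the last $m$ tasks is at least $\beta$. Lemma 4.2(b) then gives each slot worker a task of type at most $Y_i$. Every worker thus receives a value of at least $x_{Y_i}$, and $R^\phi>\tau$. ■

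Section 5 proves the converse: passing to the reduced problem loses little.

## 5. ACCURACY OF THE ALGORITHM

A *previewing policy* for the discrete problem assigns the first $n-m_2$ tasks on arrival, and sees the last $m_2$ tasks together before assigning them. Write $Y_i$ for the type given to worker $i$. Proposition 5.1 shows that this short preview allows every worker to stay near its natural type.

**Proposition 5.1:** *There is a deterministic previewing policy for which, with probability at least $G_0-O(1/L)$,*

$$\sum_ip_ix_{Y_i}>\tau\qquad\text{and}\qquad|Y_i-z_i|\le D\ \text{ for all }i. \tag{5.1}$$

**Proof:** Put $g_t=\lceil L^{18}((n-t)/m_2)^5\rceil$ for $t\le n-m_2$, and $g_t=0$ afterwards. This sequence is nonincreasing and at most $D/2$. The ceiling increases a term by a factor of at most $6/5$, so

$$\sum_{s>t}g_s\le(n-t)g_t/5\qquad(t\le n-m_2).$$

Define

$$A_t(j)=\#\{s>t:Z_s\le j-g_s\},\qquad C_t(j)=\#\{s>t:Z_s\le j+g_s\}.$$

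For $t\le n-m_2$ and $T=(j,j+g_t]\subseteq(0,J]$, (3.3) gives

$$EA_t(j+g_t)-EC_t(j)\ge\mu(T)\sum_{s>t}\Big(1-\frac{4g_s}{g_t}\Big)\ge\frac{(n-t)\mu(T)}5\ge\frac{Ld_T}{20}\ge2d_T.$$

Let $\lambda_{t,j}$ be the midpoint of these two expectations, and let $N$ be the counting function of all $n$ types. Let $\mathcal G$ be the set of type sequences for which $C_t(j)\le\lambda_{t,j}\le A_t(j+g_t)$ for all such $t$ and $j$, and

$$N(j-D/2)\le n\Psi(j)\le N(j+D/2)\qquad(0\le j\le J). \tag{5.2}$$

By (3.3) and (3.5), $\mathcal G$ is likely.

Call a prefix $(Z_1,\dots,Z_t)$ *good* if it has a completion in $\mathcal G$. For a good prefix, let $a_t(j)$ be the minimum of $A_t(j)$ over these completions, and let $c_t(j)$ be the maximum of $C_t(j)$. Both are nondecreasing in $j$, and $a_t\le c_t$. For $1\le t\le n-m_2$ and arguments in $[0,J]$,

$$c_t(j)\le a_t(j+g_t), \tag{5.3}$$

$$a_{t-1}(j)\le a_t(j)+1\{Z_t\le j-g_t\},\qquad c_{t-1}(j)\ge c_t(j)+1\{Z_t\le j+g_t\}. \tag{5.4}$$

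*Claim.* Fix $t\le n-m_2$, a good prefix of length $t$, and any set of $n-t$ unused workers, ranked by index. Every deterministic previewing continuation can be replaced by one that, on each completion in $\mathcal G$, earns at least as much and satisfies, for $0\le j\le J$:

(i) workers of rank at most $a_t(j)$ receive types at most $j$;

(ii) workers of rank greater than $c_t(j)$ receive types greater than $j$.

The proof is by backward induction. For $t=n-m_2$, match in sorted order. This maximizes the reward and satisfies (i) and (ii).

To pass from $t$ to $t-1$, let $Z_t=y$ extend the prefix to a good one. Suppose that the continuation gives this task to rank $r$, and let $w_1\ge w_2\ge\cdots$ be the values of the workers unused before this assignment. Apply the claim at time $t$. Let $y_k$ be the type that the $k$th of the other workers then receives.

The rank $r$ can be changed while the later decisions, expressed as ranks among the other workers, are kept. If $r\le a_t(y)$, changing it to $a_t(y)+1$ adds

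$$\sum_{k=r}^{a_t(y)}(w_k-w_{k+1})(x_{y_k}-x_y)$$

to the reward, which is nonnegative by (i). If $r>c_t(y)+1$, changing it to $c_t(y)+1$ adds $\sum_{k=c_t(y)+1}^{r-1}(w_k-w_{k+1})(x_y-x_{y_k})$, which is nonnegative by (ii). So one may assume that

$$a_t(y)<r\le c_t(y)+1.$$

To verify (i) at time $t-1$, take a worker of rank $k\le a_{t-1}(j)$ and use (5.3) and (5.4).

- If $y\le j-g_t$, then both $k$ and $r$ are at most $a_t(j)+1$. Either $k=r$ and the worker receives $y\le j$, or its new rank is at most $a_t(j)$.
- If $y>j-g_t$, then $k\le a_t(j)$. If $k=r$, then $a_t(y)<a_t(j)$, so $y<j$. Otherwise the new rank is at most $a_t(j)$.

To verify (ii), take $k>c_{t-1}(j)$.

- If $y>j+g_t$, then both $k$ and $r$ exceed $c_t(j)$. Either $k=r$ and the worker receives $y>j$, or its new rank exceeds $c_t(j)$.
- If $y\le j+g_t$, then $k\ge c_t(j)+2$. If $k=r$, then $c_t(y)>c_t(j)$, so $y>j$. Otherwise the new rank exceeds $c_t(j)$.

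This proves the claim. Apply it at $t=0$ to an optimal deterministic policy for the discrete problem. By (5.2),

$$a_0(z_i+D)\ge n\Psi(z_i)\ge i,\qquad c_0(z_i-1-D)\le n\Psi(z_i-1)<i,$$

whenever the arguments lie in $[0,J]$. Hence $|Y_i-z_i|\le D$ on $\mathcal G$, the bound being trivial in the remaining cases. ■

Proposition 5.2 removes the preview and pays for the rounding of the workers. The previewing policy is run on a virtual sequence that begins with fictitious tasks. The workers chosen for those tasks form a reserve, through which a few assignments can be improved.

**Proposition 5.2:** $G_1\ge G_0-O(1/L)$.

**Proof:** *Step 1: The virtual run.* Run the policy of Proposition 5.1 on independent *virtual* types $Z_1,\dots,Z_n$ of law $\mu$. It gives type $Y_i$ to worker $i$. Call the $n-m$ steps with $m_1<t\le n-m_2$ *middle* steps.

A middle step with $Z_t=j>I$ is declared *lucky* with probability $1/h_j$, independently of other steps. Define the *real* type by $Z'_t=J+1-Z_t$ at lucky steps, and $Z'_t=Z_t$ at other middle steps. The real types are independent, with probabilities $\mu_j+\kappa/n$ for $j\le I$ and $\mu_j-\kappa/n$ for $j>I$.

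By Lemma 3.1, it suffices to construct a policy for the reduced problem whose tasks are the $Z'_t$. Such a policy can maintain the virtual run. It samples the first $m_1$ virtual types at the outset, samples $Z_t$ from its conditional law on seeing $Z'_t$, and samples the last $m_2$ virtual types before the slots arrive.

*Step 2: The policy.* Worker $i$ is *eligible* if $q_i>0$ and $h_{z_i}\ge H/2$. Group the eligible workers by $\lfloor\log_2(p_1/q_i)\rfloor$, which gives at most $L$ groups. For each group and each type, consider in order the virtual tasks of that type given to that group. *Flag* those in positions $1,\,1+1/\theta,\,1+2/\theta,\dots$.

The *demand* of worker $i$ is $e_i=Y_i-3D$ if its virtual task is flagged, and $e_i=Y_i$ otherwise. The workers chosen in the first $m_1$ virtual steps form the *reserve*, labelled by their demands. A middle step is *special* if it is lucky or its virtual task is flagged. The policy acts as follows.

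- At a middle step that is not special, the real task goes to the worker chosen in the virtual run.
- At a special step, the real task goes to the reserve by the greedy rule. The worker chosen in the virtual run stays unused.
- At the end, the $m$ unused workers, sorted by demand, are matched to the sorted slots.

If a step is impossible, the policy continues arbitrarily. Let $Y'_i$ be the type of the item that worker $i$ receives. The aim of Steps 3–5 is to show that

$$e_i-2D\le Y'_i\le e_i\qquad\text{for all }i. \tag{5.5}$$

*Step 3: Likely events.* Let $S_1$ and $S_2$ be the counting functions of the first $m_1$ and the last $m_2$ virtual types. Let $\ell$ and $\ell'$ be the counting functions of the real and the virtual types at lucky steps. Then $\ell'(j)=\ell(j)-\ell(d_j)$. By Lemma 4.3, (3.2), and (3.4), the following events are likely:

- both end blocks are regular, and $S_2(L^8)=0$;
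- $\ell(k)\ge\kappa k/2$ for $L^5<k\le I$;
- $\ell$ increases by at most $2\kappa k+2L$ over every interval of length $k$;
- each type $j$ with $h_j\ge H/3$ occurs at most $2\kappa h_j$ times in the virtual run.

Assume these events and (5.1). It remains to show that the policy then succeeds.

A flagged type $j$ has $h_j\ge H/2-D\ge H/3$. Since $\theta\kappa H/3\ge L$,

$$\#\{\text{flagged tasks of type }j\}\le2\theta\kappa h_j+L\le3\theta\kappa h_j. \tag{5.6}$$

*Step 4: The reserve suffices.* Let $T\subseteq(0,J]$ be an interval of length $k\ge D$. By regularity and (3.3), at least $m_1\mu(T)/2$ of the first $m_1$ virtual types lie in $T$. At most $3\theta n\mu(T)$ flagged tasks have types in $T$. At most $3\kappa k\le12n\mu(T)/D$ lucky steps have real types in $T$.

Since $L^{-8}/2>3\theta+12/D$, the interval contains more reserve labels than real types of special steps. Therefore the label $v$ in Lemma 4.2(a) satisfies $v>j-D$, for every $j\le J$ and at every stage.

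The real type $y$ of a special step satisfies $y\le I$ or $h_y\ge H/3$, so $y+D\le J$. Taking $j=y+D-1$ shows that the task is placed with a worker whose demand lies in $[y,y+D)$. Thus (5.5) holds for every worker used at a middle step.

*Step 5: The slots suffice.* Let $\omega$ be the counting function of the demands of the $m$ unused workers. Fix $0\le j\le J$, and take $v\in(j-D,j]$ as in Lemma 4.2(a), after the last middle step. Then

$$\omega(j)=S_1(v)-\ell(v)+\ell'(j)+S_2(j)+\xi, \tag{5.7}$$

where $\xi$ lies between zero and the number of flagged tasks with types in $(v,j+3D]$.

To see this, let $\chi$ be the counting function of the types at flagged middle steps that are not lucky. The unused workers with demands at most $j$ are of three kinds.

- Free reserve workers number $S_1(v)-\ell(v)-\chi(v)$, plus the flagged tasks of the first block with types in $(v,v+3D]$.
- Workers from flagged middle steps that are not lucky number $\chi(j+3D)$.
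- Workers from lucky steps and the last block number $\ell'(j)+S_2(j)$, plus the flagged tasks of those steps with types in $(j,j+3D]$.

Adding these counts gives (5.7). If $\xi>0$, then $d_j\ge H/4$, and $h_k\le2d_j$ throughout $(v,j+3D]$. So (5.6) gives $\xi\le24D\theta\kappa d_j\le\kappa d_j/10$ in all cases.

First, $\omega(j)\le\beta(j)$. This is trivial for $j\ge J-L^5$, and two cases remain.

- *Case $j\le I$.* Here $\ell'(j)=0$. For $k\le I$, put
$$\psi(k)=m_1\Psi(k)-0.4\kappa k=\kappa k\,[m_1(k+1)/(2n)-0.4].$$
If $v\le L^5$, then $S_1(v)=0$. Otherwise $S_1(v)-\ell(v)\le\psi(v)$. In both cases $S_1(v)-\ell(v)\le\max\{0,\psi(j)\}$. If $\psi(j)<0$, then $j<L^8$, so $S_2(j)=\xi=0$ and $\omega(j)=0$. Otherwise
$$\omega(j)\le\psi(j)+m_2\Psi(j)+0.2\kappa j\le\beta(j).$$

- *Case $I<j<J-L^5$.* Here $\ell'(j)-\ell(v)=\ell(j)-\ell(v)-\ell(d_j)$. The difference $\ell(j)-\ell(v)$ vanishes unless $j<I+D$, in which case it is at most $3\kappa D\le\kappa d_j/10$. Regularity of both blocks, the bound on $\xi$, and $\ell(d_j)\ge\kappa d_j/2$ now give
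$$\omega(j)\le m\Psi(j)+(0.4-0.5)\kappa d_j\le\beta(j).$$

Second, $\omega(k+2D)\ge\beta(k)$ for all $k\ge0$. This is trivial if $k+2D>J$. Otherwise apply (5.7) with $j=k+2D$, so that $T=(k,v]$ has length greater than $D$. By (3.3), $m\mu(T)\ge d_T\ge\max(d_k,d_v,D/2)$. Since $\ell'$ and $S_2$ are nondecreasing,

$$\omega(j)\ge S_1(v)+S_2(v)-\ell(d_v)\ge m\Psi(k)+d_T-3\kappa d_v-2L\ge\beta(k),$$

where the last step uses (4.1).

These two inequalities show that the sorted matching pairs each demand $e$ with a slot of type in $[e-2D,e]$. This completes the proof of (5.5). In particular $Y'_i\ge z_i-6D$, so no forbidden pair is used.

*Step 6: The score.* Put

$$\Delta=\sum_{i\text{ eligible}}q_i(x_{z_i-2D}-x_{Y_i}).$$

By (5.1), its terms are nonnegative. At least a fraction $\theta$ of the tasks of each group and type is flagged, and the values $q_i$ within a group differ by a factor of at most two. Hence

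$$\sum_iq_i(x_{e_i}-x_{Y_i})\ge\frac\theta2\sum_{i\text{ eligible}}q_i(x_{Y_i-3D}-x_{Y_i})\ge\frac{\theta\Delta}2. \tag{5.8}$$

Next,

$$\sum_{i\text{ inner}}q_i(b_i-x_{z_i-2D})\le46\sum_{i\text{ eligible}}q_i(x_{z_i-2D}-x_{z_i-D})\le46\Delta. \tag{5.9}$$

To prove the first inequality, expand both sums in the nonnegative increments $x_j-x_{j+1}$. On the left, the coefficient sums $q_i$ over inner workers with $j+2D<z_i\le j+25D$. On the right, it sums $q_i$ over eligible workers with $j+D<z_i\le j+2D$.

Suppose that the left coefficient is positive. Then all workers in the second range are eligible, and their values $q_i$ are at least those in the first range. The number of workers of natural type $k$ is within one of $\kappa h_k$. Across both ranges $h_k\ge H-25D$, so these numbers differ by a factor of at most two. The ranges contain $23D$ and $D$ types, which gives the factor 46.

By (5.9) and the definition of $\Delta$, $\sum_{i\text{ inner}}q_i(b_i-x_{Y_i})\le47\Delta$, and each term of this sum is nonnegative. Combining (4.2), (5.5), and (5.8) gives

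$$\sum_iq_ix_{Y'_i}-\tau'\ge\Big(\sum_ip_ix_{Y_i}-\tau\Big)+\frac{\theta\Delta}2-\sum_{i\text{ inner}}(q_i-p_i)(b_i-x_{Y_i})>\Big(\frac\theta2-47\delta\Big)\Delta\ge0.$$

The policy therefore succeeds. ■

The simulation above is used only in the analysis. Theorem 5.3 collects the results.

**Theorem 5.3:** *Let $F$ be any distribution on $[0,\infty)$, let the worker values be nonnegative and not all zero, and let $\tau$ be any target. For $\varepsilon\in(0,1)$ and $L$ as in (3.1), the algorithm of Section 4 uses at most $\exp(L^{191})$ operations. It returns a number $\hat V$ and a policy $\hat\phi$ such that*

$$|\hat V-V(\tau)|\le\varepsilon,\qquad P\{R^{\hat\phi}\le\tau\}\le V(\tau)+\varepsilon.$$

*The policy can be executed within the same bound, and it randomizes only at atoms of $F$.*

**Proof:** Put $\hat V=1-\hat G$, with $\hat G$ from Lemma 4.1. If $n\le L^{190}$, there are at most $2^{L^{190}}$ count vectors, and Lemmas 3.2 and 4.1 bound both errors by $4/L$.

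Otherwise the reduced problem has at most $2^{3L^{187}}(n+1)^{L^{92}}$ count vectors. Lemma 3.2, Proposition 5.2, and Lemmas 4.1 and 4.4 give

$$G-O(1/L)\le\hat G\le P\{R^{\hat\phi}>\tau\}+O(1/L)\le G+O(1/L).$$

Since $L\ge K/\varepsilon$, both errors are at most $\varepsilon$ for large $K$. The operation count follows from $n\le e^L$. ■

*Remark:* The value function of [2] is conditional on the first task value $x$. It is the minimum over $i$ of the value of the instance without worker $i$ at target $\tau-p_ix$. Hence $n$ applications of Theorem 5.3 approximate it within $\varepsilon$.

## 6. TSSAP WITH A BOUNDED DENSITY

With a bounded density, workers of very small value can be ignored. This rests on Proposition 6.1, in which the average worker value takes the place of $p_{\min}$ in the Lipschitz constant that Theorem 5.4 of [2] gives for $V$.

**Proposition 6.1:** *Suppose that $F$ has a density bounded by $M$, and let $\bar p=n^{-1}\sum_ip_i$. Then $0\le V(\tau+s)-V(\tau)\le Ms/\bar p$ for all $s\ge0$.*

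**Proof:** Put $\eta=Ms/(n\bar p)$. The bound is trivial unless $\eta<1$. For $0<u<1-\eta$, the density bound gives $Q(u)\ge Q(u+\eta)+\eta/M$.

Run any policy on the values $Q((U_t+\eta)\bmod1)$, which are independent with law $F$. Except with probability $n\eta$, every actual task exceeds its substitute by at least $\eta/M$. The actual reward then exceeds the simulated reward by at least $n\bar p\eta/M=s$. ■

The constant is attained for every $n$. With uniform tasks on $[0,1]$ and workers $(1,0,\dots,0)$, one has $V(\tau)=\tau^n$ on $[0,1]$ and $M/\bar p=n$.

**Corollary 6.2:** *Suppose that $F$ has a bounded density and $EX_1^\alpha<\infty$ for some $\alpha>0$. Then the conclusion of Theorem 5.3 holds for all worker values and targets with $L=\lceil K_F(\varepsilon^{-1}+\ln n)\rceil$, where $K_F$ depends only on $F$, after very small worker values are set to zero.*

**Proof:** Put $x^*=Q(\varepsilon/(4n))$. Replace by zero every $p_i<\varepsilon\bar p/(4nMx^*)$, and let $V'$ be the new value function. Since $Mx^*\ge3/4$, the value $p_1$ is retained.

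Except with probability $\varepsilon/4$, all tasks are at most $x^*$, and the reward of any policy falls by at most $\varepsilon\bar p/(4M)$. Proposition 6.1 gives

$$V(\tau)\le V'(\tau)\le V(\tau)+\varepsilon/2.$$

The new ratio of worker values is at most $4n^2Mx^*/\varepsilon$, and Markov's inequality gives $x^*\le(4nEX_1^\alpha/\varepsilon)^{1/\alpha}$. Apply Theorem 5.3 to the new instance with accuracy $\varepsilon/2$. Restoring the original worker values can only increase the reward. ■

## 7. CONCLUSION

At any fixed additive accuracy, the TSSAP can be solved with its exact target in quasi-polynomial time in two settings. One allows every task distribution and requires a polynomially bounded ratio of positive worker values. The other allows all worker values and requires a fixed bounded density with a finite moment of some positive order.

The exponent 191 has not been optimized, and the algorithm groups workers only when $n$ is extremely large. It remains open whether the dependence on $\Lambda$ can be removed for all distributions, and whether polynomial time is possible for fixed $\varepsilon$.
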